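# Distributed Model Predictive Control with One-Hop Communication Between Neighborhoods: Linear Convergence and Two-Sided Rate Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the two-level best-response method of cooperative distributed model predictive control, for a strictly convex quadratic cost and a separate closed convex constraint set for each sub-system. The known optimality theorem for this method gives no rate and needs a network-wide exchange at every outer iterate. Here that exchange is replaced by one hop of averaging between neighborhoods, with the original method as a special case. Feasibility, monotonicity of the worst cost and linear convergence are proved, without a step-size condition, on time-varying directed networks that are uniformly connected and have positive weights bounded away from zero. For a fixed reversible averaging matrix with nonnegative eigenvalues, a common initial point and equal weights inside each neighborhood, the worst-case rate over constraints and linear terms is determined up to an absolute constant for every Hessian. On a cascade of $q$ neighborhoods with ill-conditioned, decaying coupling, the number of sequential hops can drop by a factor of order $q$.

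*Keywords*: Distributed model predictive control, best-response iteration, time-varying networks, convergence rate.

## I. Introduction

### A. Motivation and Background

In cooperative distributed model predictive control (DMPC), each decision maker minimizes a common cost over its own inputs and moves part of the way to the minimizer [3]. To limit communication, Stewart et al. [2] grouped the decision makers into neighborhoods. Several inner iterates take place within each neighborhood between two outer iterates. Farhadi and Khodabandehlou [1, Propositions 3.1–3.3] proved that this method keeps its iterates feasible, never increases the cost, and converges to the optimum of a strictly convex quadratic cost.

That theorem says nothing about speed. It also assumes that each outer iterate delivers the update of every neighborhood to all the others. Along an irrigation channel this requires multi-hop relaying. In the simulations of [1], an outer exchange takes ten times as long as an inner one.

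### B. Paper Contributions

In the method studied here, each neighborhood keeps its own plan for the whole system and averages it with the plans that reach it in one hop. The inner iterates of [1] are unchanged. Three results are proved for strictly convex quadratic costs and product constraint sets.

1. On uniformly connected time-varying directed networks with positive weights bounded below, all plans converge linearly to the optimum (Theorem 3.3). The rate is uniform over the constraint sets.
2. For a fixed reversible averaging matrix with nonnegative eigenvalues and a common initial plan, the rate is bounded on both sides in terms of one explicit eigenvalue $\kappa$ (Theorem 4.1). The bounds match up to an absolute constant if the inner weights are equal within each neighborhood. For the method of [1] they match for all weights.
3. In the setting of item 2, suppose that the coupling decays with commute time in the network. Then $\kappa$ has the order of its value under network-wide exchange plus a hitting time (Corollary 4.4).

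Rates are known when a global exchange is available. In [4] and [5] the authors treat single-level parallel methods. In [6] and [7] the authors bound nested methods that aggregate at the root of a tree. In [8] the author shows that separable constraints do not worsen the sharp contraction factor of block Gauss–Seidel for a positive definite Hessian. In comparison, the method below never aggregates globally.

Averaging local copies of the whole decision vector is an established idea. It is used in projected consensus [9], in distributed solvers for linear equations [10], and for common fixed points of paracontractions [11]. Those analyses use local maps that do not increase the distance to a solution. A constrained best response lowers the cost but can increase that distance. In [12]–[14] the authors prove linear convergence of Nash-seeking methods with local copies, in [14] on time-varying directed graphs. They cover the larger class of strongly monotone games, but need a step size below a threshold set by the cost and the network. To my knowledge, neither Theorem 3.3 nor matching bounds for each Hessian and network were previously available for constrained best responses.

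Three ingredients are borrowed. The convexity argument for monotonicity comes from [1], [3]. Measuring disagreement by the variance lost in averaging is standard in consensus theory [15]. Lemma 4.3 adapts the classical fact that hitting times of reversible chains are mixtures of exponential or geometric laws [16, Ch. 3].

### C. Notations

A prime denotes transpose, and $\|x\|_A^2\doteq x'Ax$ for $A\succeq0$. Subscripts $i,j$ refer to sub-systems and $e,f$ to neighborhoods. Thus $v_i$ and $v_e$ are the corresponding blocks of a vector $v$. The matrix $E_e$ pads block $e$ with zeros. For the Hessian $H$, write $H_{ef}\doteq E_e'HE_f$ and $H_e\doteq H_{ee}$, and let $D_i$ be the diagonal block of sub-system $i$. For a $q\times q$ matrix $\Gamma$, the matrix $\Gamma\circ H$ has blocks $\Gamma_{ef}H_{ef}$.

### D. Paper Organization

Section II describes the method. Section III proves feasibility, convergence and optimality, and Section IV gives the two-sided rate bounds. Section V applies them to DMPC and to cascades. Section VI concludes.

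## II. Distributed Optimization Method with One-Hop Outer Communication

The problem is

$$\min\{J(u):u\in\mathcal U\doteq\mathcal U_1\times\dots\times\mathcal U_n\},\qquad J(u)=\tfrac12u'Hu+g'u+\text{const},\tag{1}$$

where $H\succ0$ and each $\mathcal U_i$ is nonempty, closed and convex. The minimizer is $u^*$ and the minimum is $J^*$. As in [1], every decision maker knows $J$.

The sub-systems are partitioned into neighborhoods $\mathcal N_1,\dots,\mathcal N_q$, with $q\ge2$. Neighborhood $e$ has an inner count $p_e\ge1$ and weights $\pi_i>0$ with $\sum_{i\in\mathcal N_e}\pi_i=1$. At outer iterate $t$ it holds a *plan* $u^{e,t}$, which has a block for every sub-system.

- *Initialization:* Choose $u^{e,0}\in\mathcal U$.
- *Inner Iterate:* Let $J_e$ be $J$ as a function of block $e$, with the other blocks frozen at $u^{e,t}$. Put $x^0=u_e^{e,t}$. For $k=0,\dots,p_e-1$, each $i\in\mathcal N_e$ computes the minimizer $b_i^k$ of $J_e$ over $\mathcal U_i$, with the other components fixed at $x^k$, and sets
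$$x_i^{k+1}=(1-\pi_i)x_i^k+\pi_ib_i^k.\tag{2}$$
Let $\hat u^{e,t}$ be $u^{e,t}$ with block $e$ replaced by $x^{p_e}$.
- *Outer Iterate:* For a row-stochastic matrix $P^{(t)}$, set
$$u^{e,t+1}=\sum_fP^{(t)}_{ef}\,\hat u^{f,t}.\tag{3}$$

Only neighborhoods $f$ with $P^{(t)}_{ef}>0$ need to reach $e$. If a message is lost, the receiver can move its weight to its own plan.

*Remark 2.1:* Take a common initial plan, $p_e=\bar p$, and $P^{(t)}_{ef}=\lambda_f$, where $\lambda_f>0$ and $\sum_f\lambda_f=1$. Then all plans coincide, and (3) becomes $u_e^{t+1}=\lambda_ex^{\bar p}+(1-\lambda_e)u_e^t$. This is the method of [1].

*Assumption 2.2:* (Uniform Connectivity) All diagonal entries and all positive entries of every $P^{(t)}$ are at least $\alpha>0$. The union of the graphs of any $B$ consecutive matrices is strongly connected.

*Assumption 2.3:* (Reversible Network) The initial plans coincide. The matrix $P^{(t)}=P$ is fixed, irreducible and has nonnegative eigenvalues. It satisfies $\lambda_eP_{ef}=\lambda_fP_{fe}$ for a positive probability vector $\lambda$.

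The method of [1] satisfies both assumptions. Assumption 2.3 can be met on any connected undirected graph, since a reversible matrix with diagonal entries at least $1/2$ has nonnegative eigenvalues.

## III. Feasibility, Convergence and Optimality Results

*Proposition 3.1:* (Feasibility) All inner iterates and plans are feasible. If $m\le p_e$ inner iterates lead from $x$ to $\tilde x$, then

$$\tilde x_i=(1-\theta)x_i+\theta y_i\quad\text{for some }y_i\in\mathcal U_i,\qquad\theta=1-(1-\pi_i)^m\le m\pi_i.\tag{4}$$

*Proof:* Both (2) and (3) are convex combinations of feasible points. Iterating (2) gives (4). ∎

For neighborhood $e$ define

$$W_e\doteq\operatorname{diag}(D_i/\pi_i)_{i\in\mathcal N_e},\qquad G_e\doteq W_e-H_e.$$

Convexity of $\|\cdot\|_{H_e}^2$ and $\sum_i\pi_i=1$ give $G_e\succeq0$. For an inner iterate put

$$d^k\doteq x^{k+1}-x^k,\qquad\nu^k\doteq-\nabla J_e(x^k)-W_ed^k,\qquad\sigma_i^k(y)\doteq(\nu_i^k)'(b_i^k-y).$$

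The vector $\nu_i^k$ is the negative gradient of the problem of sub-system $i$ at its minimizer $b_i^k$. Hence the affine function $\sigma_i^k$ is nonnegative on $\mathcal U_i$.

*Proposition 3.2:* (Convergence) The inner and outer iterates satisfy

$$J_e(x^k)-J_e(x^{k+1})=\sum_{i\in\mathcal N_e}\pi_i\sigma_i^k(x_i^k)+\|d^k\|_{G_e}^2+\tfrac12\|d^k\|_{H_e}^2,\tag{5}$$

$$\sum_fP_{ef}^{(t)}J(\hat u^{f,t})-J(u^{e,t+1})=\tfrac12\sum_fP^{(t)}_{ef}\|\hat u^{f,t}-u^{e,t+1}\|_H^2.\tag{6}$$

Consequently, the worst cost $\bar J_t\doteq\max_eJ(u^{e,t})$ is non-increasing and converges.

*Proof:* The left side of (5) equals $(\nu^k+W_ed^k)'d^k-\frac12\|d^k\|^2_{H_e}$, and $(\nu_i^k)'d_i^k=\pi_i\sigma_i^k(x_i^k)$. Identity (6) follows by expanding $J$ about $u^{e,t+1}$. All terms on the right sides are nonnegative, and $\bar J_t\ge J^*$. ∎

*Theorem 3.3:* (Optimality) Let Assumption 2.2 hold and put $\tau=(q-1)B$. There is $C\ge1$ such that

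$$\bar J_{t+2\tau}-J^*\le(1-1/C)(\bar J_t-J^*)\qquad\text{for all }t.$$

The constant depends only on $H$, the partition, the $\pi_i$, the $p_e$, $\alpha$ and $B$. It does not depend on $g$, the constraint sets or the initial plans. In particular, every plan converges linearly to $u^*$.

*Proof:* The idea is that a small decrease of $\bar J$ forces all plans to be close to each other and nearly optimal in every block. Put $\epsilon=\bar J_t-\bar J_{t+2\tau}$. Constants in $\mathcal O(\cdot)$ depend only on the quantities listed.

*Step 1: All plans are close.* The set of neighborhoods reached from a given one never shrinks. It grows every $B$ steps until it contains all of them. So from any starting time, any $f$ is joined to any $e$ by a time-respecting path of $\tau$ steps, each of weight at least $\alpha$.

Let $t\le s\le t+\tau$. After time $t$ all deficits $\bar J_t-J(\cdot)$ are nonnegative. By (5) and (6), applied along such paths,

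$$\bar J_t-J(u^{e,s+\tau})\ge\alpha^\tau\big(\bar J_t-J(\hat u^{f,s})\big)\qquad\text{for all }e,f.$$

Choosing $e$ with the largest cost gives $\bar J_t-J(\hat u^{f,s})\le\alpha^{-\tau}\epsilon$. Hence both sides of (5) are $\mathcal O(\epsilon)$ at these times, and so are both sides of (6) for $s<t+\tau$. Every inner step, and every link of positive weight, therefore joins points at distance $\mathcal O(\sqrt\epsilon)$. Following the paths again yields a single vector $z$ with

$$u^{e,s}=u^*+z+\mathcal O(\sqrt\epsilon)\qquad\text{for all }e\text{ and }t\le s\le t+\tau.$$

*Step 2: Each neighborhood is nearly optimal in its own block.* Put $\ell_i(y)\doteq\nabla_iJ(u^*)'(y-u_i^*)$. This is nonnegative on $\mathcal U_i$, because $\mathcal U$ is a product. Consider the first inner iterate at time $s$, and let $i\in\mathcal N_e$. By (5),

$$(\nu_i^0)'(u_i^*-u_i^{e,s})\le\sigma_i^0(u_i^{e,s})=\mathcal O(\epsilon).$$

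Moreover, $\nu_i^0=-\nabla_iJ(u^*)-(Hz)_i+\mathcal O(\sqrt\epsilon)$. It follows that

$$\ell_i(u_i^{e,s})+(Hz)_i'z_i\le\mathcal O(\epsilon+\sqrt\epsilon\,\|z\|).$$

Summing over all $i$ gives $\|z\|^2=\mathcal O(\epsilon)$. Substituting back gives $\ell_i(u_i^{e,s})=\mathcal O(\epsilon)$.

*Step 3: The other copies of that block are nearly optimal.* Let $i\in\mathcal N_e$ and $f\ne e$. Follow a path from $f$ at time $t$ until it first reaches $e$, at a time $s\le t+\tau$. Inner iterates outside $\mathcal N_e$ leave block $i$ unchanged, and $\ell_i$ is affine and nonnegative. Hence

$$\alpha^\tau\ell_i(u_i^{f,t})\le\ell_i(u_i^{e,s})=\mathcal O(\epsilon).$$

For every $f$ we conclude that

$$J(u^{f,t})-J^*=\tfrac12\|u^{f,t}-u^*\|_H^2+\sum_i\ell_i(u_i^{f,t})=\mathcal O(\epsilon).\tag{7}$$

Thus $\bar J_t-J^*\le C\epsilon$, which is the claimed inequality. The identity in (7) also gives convergence of the plans. ∎

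## IV. Convergence Rate Results

Assumption 2.3 holds throughout this section. Define the Green matrix of the network by

$$\Gamma_{ef}\doteq\sum_{k\ge1}\Big(\frac{(P^k)_{ef}}{\lambda_f}-1\Big),\qquad\bar\Gamma\doteq\max_e\Gamma_{ee},$$

and put

$$M_e\doteq H_e+\frac{G_e}{p_e},\qquad M\doteq\operatorname{diag}\Big(\frac{M_e}{\lambda_e}\Big)+\Gamma\circ H,\qquad\kappa\doteq\max_{v\ne0}\frac{v'Mv}{v'Hv}.\tag{8}$$

Let $\beta$ be the largest ratio $\pi_i/\pi_j$ within a neighborhood. The error is measured by

$$V_t\doteq\sum_e\lambda_eJ(u^{e,t})-J^*.$$

For the method of [1], $\Gamma=0$ and $V_t$ is the ordinary cost error.

*Theorem 4.1:* (Rate) Let Assumption 2.3 hold.

(a) For all $g$, all constraint sets and every common feasible initial plan,

$$V_{t+1}\le\frac K{K+1}V_t,\qquad K\doteq10\kappa+6\beta\bar\Gamma\le(10+6\beta)\kappa.$$

In particular, $V_t\le\exp(-t/(17\kappa))V_0$ if $\beta=1$ or $\Gamma=0$.

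(b) If $u^*$ is interior to $\mathcal U$, there are a common feasible initial plan $u^0\ne u^*$ and a constant $c>0$ such that $V_t\ge c\exp(-6t/\kappa)V_0$ for all $t$.

Thus, if $\beta=1$ or $\Gamma=0$, the worst-case number of outer iterates for relative accuracy $\varepsilon$ is $\Theta(\kappa\log(1/\varepsilon))$ as $\varepsilon\to0$. This holds for each Hessian and each such network, with absolute constants.

### A. Preliminary Results

For families $z=(z^1,\dots,z^q)$ of vectors, define

$$\langle z,y\rangle\doteq\sum_e\lambda_e(z^e)'Hy^e,\qquad(Pz)^e\doteq\sum_fP_{ef}z^f.$$

In this section, $\|z\|$ is the norm of this inner product. A single vector is identified with the constant family, and the mean of $z$ is $\sum_e\lambda_ez^e$.

The operator $P$ is self-adjoint and preserves means. On families of mean zero its spectrum lies in $[0,\mu]$, where $\mu<1$ is the second eigenvalue of $P$. Taking traces of $P^k$ gives

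$$\frac\mu{1-\mu}\le\sum_e\lambda_e\Gamma_{ee}\le\bar\Gamma.\tag{9}$$

To a vector $v$ associate the family $\tilde v^e\doteq E_ev_e/\lambda_e$, whose mean is $v$. Direct expansion gives

$$\langle\tilde v-v,P^k(\tilde v-v)\rangle=\sum_{e,f}\Big(\frac{(P^k)_{ef}}{\lambda_f}-1\Big)v_e'H_{ef}v_f.\tag{10}$$

The sum of (10) over $k\ge1$ is $v'(\Gamma\circ H)v$, so $\Gamma\circ H\succeq0$. The term $k=0$ is at most $\sum_e\|v_e\|^2_{H_e}/\lambda_e$. Hence

$$\langle\tilde v-v,(I-P)^{-1}(\tilde v-v)\rangle\le\|v\|_M^2,\tag{11}$$

where the inverse is taken on families of mean zero. Testing (8) on vectors supported on one sub-system gives

$$\kappa\ge\bar\Gamma,\qquad\kappa\ge\frac1{\lambda_e}\Big(1-\frac1{p_e}+\frac1{p_e\pi_i}\Big)\quad(i\in\mathcal N_e).\tag{12}$$

The first lemma shows that a small decrease during the inner iterates certifies approximate optimality of the last one.

*Lemma 4.2:* (Inner Certificate) Fix $e$ and $t$. Put $F_e\doteq J(u^{e,t})-J(\hat u^{e,t})$ and $\Lambda_e\doteq2+1/(p_e\min_{i\in\mathcal N_e}\pi_i)$. There is an inner index $r$ for which $\nu=\nu^r$ and $\sigma_i=\sigma_i^r$ satisfy

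$$\big(-\nabla J_e(x^{p_e})-\nu\big)'v\le\sqrt{5F_e}\,\|v\|_{M_e}\quad\text{for all }v,\tag{13}$$

$$\sum_{i\in\mathcal N_e}\sigma_i(x_i^k)\le\Lambda_eF_e\quad\text{for }0\le k\le p_e.\tag{14}$$

*Proof:* Write $p,F,G$ for $p_e,F_e,G_e$. Choose an inner iterate $r$ whose decrease is at most $F/p$, and put $w=x^{r+1}$. Since $\sigma_i(w_i)=(1-\pi_i)\sigma_i(x_i^r)$, identity (5) gives

$$\sum_i\pi_i\sigma_i(w_i)\le F/p,\qquad\|d^r\|_G^2\le F/p,\qquad\|x^k-w\|_G^2\le pF.\tag{15}$$

The last bound uses Cauchy–Schwarz over at most $p$ steps. Also, $-\nabla J_e(w)=\nu+Gd^r$. Expanding $J_e$ about $w$ gives

$$J_e(w)-J_e(x^k)+\tfrac12\|x^k-w\|_{H_e}^2=\nu'(x^k-w)+(d^r)'G(x^k-w).\tag{16}$$

By (15), the last term is at most $F$ in absolute value. Hence $-\nu'(x^k-w)\le2F$. Now

$$\sum_i\sigma_i(x_i^k)=\sum_i\sigma_i(w_i)-\nu'(x^k-w),$$

so (14) follows from the first bound in (15).

Next apply (4) to the steps from $w$ to $x^p$. Since $\sigma_i\ge0$ on $\mathcal U_i$,

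$$\nu'(x^p-w)\le\sum_ip\pi_i\sigma_i(w_i)\le F.$$

Because $J_e(x^p)\le J_e(w)$, identity (16) gives $\|x^p-w\|^2_{H_e}\le4F$. Finally, $-\nabla J_e(x^p)-\nu=Gd^r-H_e(x^p-w)$. Its product with $v$ is at most $\sqrt F(\|v\|_{G/p}+2\|v\|_{H_e})$, and Cauchy–Schwarz gives (13). ∎

Constraints create a further difficulty. A sub-system may already be at an active constraint while distant copies of its input lag behind. This lag affects the cost to first order, whereas (6) detects it only to second order. The next lemma bounds the average lag by the lag seen by the owner.

*Lemma 4.3:* (Lag Comparison) Let $i\in\mathcal N_e$ and $\theta_i\doteq1-(1-\pi_i)^{p_e}$. For every affine function $\sigma$ that is nonnegative on $\mathcal U_i$, and every $t$,

$$\sum_f\lambda_f\,\sigma(u_i^{f,t})\le(2+2\theta_i\lambda_e\bar\Gamma)\,\sigma(u_i^{e,t}).$$

*Proof:* Work in $\mathbb R^q$ with the inner product $(x,y)=\sum_f\lambda_fx_fy_f$. Let $\mathbf 1$ be the all-ones vector, $\mathbf 1_e$ the $e$th unit vector, and $\psi^s_f=\sigma(u_i^{f,s})$. By (3) and (4),

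$$\psi^{s+1}=P(L\psi^s+c_s\mathbf 1_e),\qquad L\doteq I-\theta_i\mathbf 1_e\mathbf 1_e',\qquad c_s\ge0.$$

The initial vector $\psi^0$ is a nonnegative multiple of $\mathbf 1$.

Let $R$ be the positive semidefinite square root of $P$ for this inner product. Put $S=RLR\succeq0$, $a=R\mathbf 1_e/\lambda_e$ and $\omega=\theta_i\lambda_e$. Then

$$R\mathbf 1=\mathbf 1,\qquad(Rx)_e=(a,x),\qquad(a,\mathbf 1)=1,\qquad Sx=Px-\omega(a,x)a.$$

We first bound $\|S\|$. Write $x=m\mathbf 1+x_\perp$ with $(x_\perp,\mathbf 1)=0$, and put $\mathcal E=(x_\perp,(I-P)x_\perp)$. Then

$$(x,(I-S)x)=\mathcal E+\omega(a,x)^2.$$

Since $(a-\mathbf 1,(I-P)^{-1}(a-\mathbf 1))=\Gamma_{ee}$, we have $(a,x_\perp)^2\le\Gamma_{ee}\mathcal E$. Applying Cauchy–Schwarz to $m=(a,x)-(a,x_\perp)$ gives

$$m^2\le(1/\omega+\Gamma_{ee})\,(x,(I-S)x).$$

By (9), $(x_\perp,x_\perp)\le(1+\bar\Gamma)\mathcal E$. Adding these two bounds shows that $\|S\|<1$ and

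$$\frac\omega{1-\|S\|}\le1+\omega(1+2\bar\Gamma)\le2+2\omega\bar\Gamma.\tag{17}$$

Now $(I-S)\mathbf 1=\omega a$, so $\mathbf 1=\omega(I-S)^{-1}a$. Also,

$$(PL)^t\mathbf 1=RS^t\mathbf 1,\qquad(PL)^kP\mathbf 1_e=\lambda_eRS^ka.$$

Solving the recursion therefore gives $\psi^t=R\,h(S)a$ for a function $h$ that is nonnegative on $[0,1)$. Consequently,

$$(\mathbf 1,\psi^t)=\omega\big(a,(I-S)^{-1}h(S)a\big)\le\frac\omega{1-\|S\|}\big(a,h(S)a\big)=\frac\omega{1-\|S\|}\psi_e^t.$$

Together with (17), this proves the lemma. ∎

### B. Proof of the Upper Bound

Fix $t$. Put $\bar u=\sum_e\lambda_e\hat u^{e,t}$ and $\delta^e=\hat u^{e,t}-\bar u$. Then $u^{e,t+1}=\bar u+(P\delta)^e$. Expanding $J$ about $\bar u$ gives

$$V_{t+1}=J(\bar u)-J^*+\tfrac12\|P\delta\|^2,\qquad\Delta\doteq V_t-V_{t+1}=\bar F+\mathcal D,$$

where

$$\bar F\doteq\sum_e\lambda_eF_e,\qquad\mathcal D\doteq\tfrac12\langle\delta,(I-P^2)\delta\rangle.$$

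By (9),

$$\tfrac12\|P\delta\|^2\le\frac{\mu^2}{1-\mu^2}\mathcal D\le\bar\Gamma\mathcal D.\tag{18}$$

Let $v=u^*-\bar u$. For each $e$ take $\nu_e$ and the $\sigma_i$ from Lemma 4.2, and put $\rho_e=-\nabla_eJ(\hat u^{e,t})-\nu_e$. Since $-\nabla J(\bar u)=-\nabla J(\hat u^{e,t})+H\delta^e$ for every $e$,

$$J(\bar u)-J^*+\tfrac12\|v\|_H^2=-\nabla J(\bar u)'v=\sum_e\nu_e'v_e+\sum_e\rho_e'v_e+\langle\delta,\tilde v-v\rangle.\tag{19}$$

*The last two terms.* By (13) and Cauchy–Schwarz, $\sum_e\rho_e'v_e\le\sqrt{5\bar F}\,\|v\|_M$. By (11) and $I-P\preceq I-P^2$, we have $\langle\delta,\tilde v-v\rangle\le\sqrt{2\mathcal D}\,\|v\|_M$. Their sum is at most

$$\sqrt{7\Delta}\,\|v\|_M\le\tfrac72\kappa\Delta+\tfrac12\|v\|_H^2.\tag{20}$$

*The first term.* Since $\sigma_i(u_i^*)\ge0$, we have $\nu_e'v_e\le\sum_{i\in\mathcal N_e}\sigma_i(\bar u_i)$. Put $\hat\theta_e=\max_{i\in\mathcal N_e}\theta_i$ and $C_e=2+2\hat\theta_e\lambda_e\bar\Gamma$. Only neighborhood $e$ changes block $i\in\mathcal N_e$ during the inner iterates. So Lemma 4.3 gives

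$$\sigma_i(\bar u_i)\le(C_e-\lambda_e)\,\sigma_i(u_i^{e,t})+\lambda_e\,\sigma_i(\hat u_i^{e,t}).$$

By (14), $\nu_e'v_e\le C_e\Lambda_eF_e$. By (12), $\Lambda_e/\lambda_e\le3\kappa$. Since $\hat\theta_e\le\min(1,p_e\max_{i\in\mathcal N_e}\pi_i)$, we also have $\hat\theta_e\Lambda_e\le2+\beta\le3\beta$. Therefore

$$\sum_e\nu_e'v_e\le(6\kappa+6\beta\bar\Gamma)\bar F.\tag{21}$$

Combining (18)–(21) gives $V_{t+1}\le K\Delta=K(V_t-V_{t+1})$. The bound on $K$ follows from (12). The exponential form follows from $K/(K+1)\le\exp(-1/(K+1))$ and $\kappa\ge1$. This proves (a). ∎

### C. Proof of the Lower Bound

Here $\nabla J(u^*)=0$. Consider first the iteration without constraints. The inner iterates then give

$$x^{p_e}-x^0=-B_e^{-1}\nabla J_e(x^0),\qquad B_e^{-1}=\sum_{k<p_e}(I-W_e^{-1}H_e)^kW_e^{-1}.$$

The eigenvalues $s$ of $W_e^{-1/2}H_eW_e^{-1/2}$ lie in $(0,1]$, and $\sum_{k<p_e}(1-s)^k\le\min(p_e,1/s)$. Hence $B_e\succeq H_e$ and $B_e\succeq W_e/p_e$. Averaging the two gives $B_e\succeq M_e/2$.

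Put $\hat M=\operatorname{diag}(B_e/\lambda_e)+\Gamma\circ H$. Let $x$ maximize $x'\hat Mx$ subject to $\|x\|_H=1$, with maximum $\hat\kappa$. Then $\hat\kappa\ge\kappa/2$. Also $\hat\kappa\ge2$, by testing on a neighborhood with $\lambda_e\le1/2$.

Start all plans at $u^*+x$. The family of errors satisfies $z_{t+1}=PQz_t$ and $z_0=x$, where

$$(Qz)^e\doteq z^e-E_eB_e^{-1}E_e'Hz^e.$$

The operator $Q$ is self-adjoint and $0\preceq Q\preceq I$, because $B_e\succeq H_e$.

By part (a), the series $y=\sum_{t\ge0}z_t$ converges. It satisfies $y=x+PQy$. Write $(Qy)^e=y^e-E_es_e$, where $s_e=B_e^{-1}E_e'Hy^e$. Taking means gives $s_e=x_e/\lambda_e$, that is, $Qy=y-\tilde x$. With $\bar y$ the mean of $y$, it follows that

$$y-\bar y=-\sum_{k\ge1}P^k(\tilde x-x).$$

Now compute $\langle\tilde x,y\rangle$ in two ways. From $E_e'Hy^e=B_ex_e/\lambda_e$, it equals $\sum_ex_e'B_ex_e/\lambda_e$. From the last display and (10), it equals $x'H\bar y-x'(\Gamma\circ H)x$. Thus

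$$\sum_{t\ge0}\langle x,z_t\rangle=x'H\bar y=\hat\kappa.\tag{22}$$

The operator $P^{1/2}$ fixes constant families, so

$$\langle x,z_t\rangle=\big\langle x,(P^{1/2}QP^{1/2})^tx\big\rangle=\sum_lw_l\xi_l^t,$$

with $\xi_l\in[0,1)$, $w_l>0$ and $\sum_lw_l=1$. Let $\xi$ be the largest $\xi_l$, with weight $w$. By (22), $1-\xi\le1/\hat\kappa\le\min(1/2,2/\kappa)$. Since $1-s\ge4^{-s}$ on $[0,1/2]$,

$$V_t/V_0=\|z_t\|^2\ge\langle x,z_t\rangle^2\ge w^2\,4^{-4t/\kappa}\ge w^2\exp(-6t/\kappa).$$

Finally, all plans and best responses in this run stay within a fixed multiple of $\|x\|_H$ of $u^*$. After scaling $x$ down, they lie in the interior of $\mathcal U$, so the constrained run is the same. This proves (b). ∎

### D. Effect of the Network

Let $\kappa_0$ be the value of (8) with $\Gamma=0$ and the same $\lambda_e,\pi_i,p_e$. By Theorem 4.1, it determines the rate under network-wide exchange. Define

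$$\gamma_{ef}\doteq\sum_{k\ge0}\Big(\frac{(P^k)_{ef}}{\lambda_f}-1\Big),\qquad T\doteq\max_e\gamma_{ee},\qquad T_{ef}\doteq\gamma_{ee}+\gamma_{ff}-2\gamma_{ef}.$$

For the Markov chain $P$, the number $\gamma_{ee}$ is the mean time to hit $e$ from stationarity, and $T_{ef}$ is the mean commute time between $e$ and $f$ [16, Ch. 2]. Using the spectral norm, put

$$c_{ef}\doteq\|H_e^{-1/2}H_{ef}H_f^{-1/2}\|,\qquad\chi\doteq\max_e\lambda_e\sum_fT_{ef}c_{ef}.$$

*Corollary 4.4:* Under Assumption 2.3,

$$\max(\kappa_0,1+T)\le\kappa\le1+2T+\max(1,\chi)\,\kappa_0.$$

*Proof:* From (8),

$$M=H+\gamma\circ H+\operatorname{diag}\big(G_e/(p_e\lambda_e)\big).$$

Testing on one neighborhood gives $\kappa\ge1+T$. The bound $\kappa\ge\kappa_0$ follows from $\Gamma\circ H\succeq0$.

The matrix $\gamma$ is the Gram matrix of the vectors $(I-P)^{-1/2}(\mathbf 1_e/\lambda_e-\mathbf 1)$ in the inner product of Lemma 4.3. So $\gamma_{ef}=a_e'a_f$ for Euclidean vectors with $|a_e|^2\le T$ and $|a_e-a_f|^2=T_{ef}$.

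Append to $a_e$ the coordinate $h_e=\sqrt{2T-|a_e|^2}$. Since $h_e\ge\sqrt T$, we have $|h_e-h_f|\le|a_e-a_f|$. The extended vectors have squared norm $2T$ and squared distances $\hat T_{ef}\le2T_{ef}$. Hence

$$\begin{aligned}v'(\gamma\circ H)v&\le v'(\gamma\circ H)v+\Big\|\sum_eh_eE_ev_e\Big\|_H^2\\&=2T\|v\|_H^2-\tfrac12\sum_{e,f}\hat T_{ef}\,v_e'H_{ef}v_f\\&\le2T\|v\|_H^2+\chi\sum_e\|v_e\|^2_{H_e}/\lambda_e.\end{aligned}$$

The last step uses $|v_e'H_{ef}v_f|\le\frac12c_{ef}(\|v_e\|_{H_e}^2+\|v_f\|_{H_f}^2)$. Substituting into the formula for $M$ gives the upper bound. ∎

## V. Application to Distributed Model Predictive Control

### A. The Receding Horizon Problem

Take linear time-invariant dynamics, the quadratic tracking cost of [1] with a positive definite weight on input increments, and separate convex input constraints. Eliminating the states gives (1). The state, set points and known disturbances affect only $g$ and the constant. So $\kappa$ can be computed offline, and Theorem 4.1(a) holds at every sampling instant whichever constraints are active.

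As in [1], the measured state is shared once per sampling instant. That exchange can also distribute the common initial plan. The outer iterates then need one hop each.

*Remark 5.1:* Suppose each neighborhood applies its own block of its own plan. The resulting input is feasible. By the identity in (7), its cost error is at most $q\operatorname{cond}(H)(\bar J_t-J^*)$. Its cost need not be monotone in $t$.

*Remark 5.2:* State constraints that couple different inputs are not covered, because they do not give a product set. Best responses can stall on such sets. For example, $(1,0)$ is a non-optimal fixed point for the cost $(u_1-1)^2+(u_2-1)^2$ with $u_1+u_2\le1$.

### B. A Cascade of Neighborhoods

Place the neighborhoods on a line, as along an irrigation channel. Take equal inner weights and $P_{e,e\pm1}=1/4$, with the remaining weight on the diagonal. Then $\lambda_e=1/q$. Commute times equal effective resistances for the conductances $\lambda_eP_{ef}$ [16, Ch. 3], so

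$$T_{ef}=4q|e-f|,\qquad T\le4q(q-1),\qquad\chi=4\max_e\sum_f|e-f|\,c_{ef}.$$

By Theorem 4.1 and Corollary 4.4, the one-hop method reaches relative accuracy $\varepsilon$ within

$$\mathcal O\big((q^2+(1+\chi)\kappa_0)\log(1/\varepsilon)\big)$$

sequential hops. A network-wide exchange takes at least $q-1$ hops. So the method of [1], with the same weights and inner counts, needs $\Omega(q\kappa_0\log(1/\varepsilon))$ hops in the worst case as $\varepsilon\to0$.

For a concrete case, take one scalar input per neighborhood, with $H_{ee}=2$ and $H_{ef}=-2^{-|e-f|}$ for $e\ne f$. This matrix is dense and strictly diagonally dominant. Its entries sum to at most $4$, so the all-ones vector gives $\kappa_0\ge q^2/2$. Also $\chi\le8$, whence

$$\kappa\le8q^2+8\kappa_0\le24\kappa_0.$$

The two methods need the same order of outer iterates, and the one-hop method saves a factor of order $q$ in hops.

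The saving is in latency, since each message carries a whole plan. It also relies on the decay of the coupling. For other Hessians, comparing $\kappa$ with $(q-1)\kappa_0$ shows which exchange needs fewer hops, up to a constant.

## VI. Conclusion and Direction for Future Research

The optimality theorem of [1] was strengthened to linear convergence with one-hop exchanges on uniformly connected time-varying directed networks. On fixed reversible networks with nonnegative eigenvalues, a common initial plan and equal inner weights, the worst-case rate was determined up to an absolute constant for every Hessian. For the original method this holds for all weights, which quantifies the effect of $\pi_i$ and $\lambda_e$ on the rate, a question related to one raised in [1]. The lower bound concerns this family of iterations and does not rule out faster accelerated methods. It remains open whether the factor $\beta$ is needed, and what the tight rate is on directed or time-varying networks.
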